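# Collaborative Filtering with Passive Tags: The Price of Stigmergy

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider recommendation systems without a server, in which $m$ users carry information among $s$-bit passive tags attached to $n\le m$ items. When a user touches a tag, her reader predicts her rating of that item from its own memory and the tag's, and then rewrites both. We determine the minimax regret against matrices of max-norm at most one, for convex 1-Lipschitz losses and an arbitrary sequence of $T$ visits fixed in advance. Provided $s\ge(\lceil T/m\rceil\log 2n)^C$ for an absolute constant $C$, it is

$$\Theta\left(\min\{T,\sqrt{\Lambda mT}\}\right),\qquad \Lambda=1+\frac{\log n}{\log\min\{2m/n,\,s\}}.$$

For a central server the same formula holds with $\Lambda=1$. In this range, passive tags therefore lose only a constant factor when $m\ge n^{1+c}$ and $s\ge n^c$ for a fixed $c>0$, and never more than $O(\sqrt{\log n})$. The upper bound is attained by an explicit protocol with linear updates. We also exhibit preference models with $O(\log n)$-bit types, outside the max-norm setting, in which decentralization costs more than any power of $\log n$.

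**Keywords** Decentralized recommendations; Stigmergy; Online matrix prediction; Memory lower bounds

## 1 Introduction

A passive tag can hold data, but it cannot compute or contact another tag. If the items of a shop carry such tags, information moves between them only in the readers of the customers. This indirect form of coordination is called *stigmergy*.

Becchetti, Colesanti, Marchetti-Spaccamela and Vitaletti [5] proposed to base collaborative filtering on stigmergy. In their experiments, a protocol with $n$ counters per tag came close to a centralized recommender. Their analysis assumes independent users, a specific random order of visits, known clusters of items, and a ranking within each cluster that all users share. They left open the treatment of general preferences and the reduction of tag memory.

Behind these problems lies one question: *how much is lost by replacing the server with passive tags?* We study it in the setting of online matrix prediction, which makes no statistical assumption on ratings or visits. A rating may never reach most of the devices.

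### Results of the paper

Our main result (Theorem 1) answers the question up to constant factors. It concerns predictions for the item being touched, compared with the best matrix of max-norm at most one, on sequences fixed in advance. It assumes $m\ge n$ and the lower bound on $s$ given in the abstract.

A server needs order $1/\epsilon^2$ visits per user to reach a small average regret $\epsilon$. Passive tags need order $\Lambda/\epsilon^2$, and this many suffice. Three cases are of particular interest.

| Users and memory | $\Lambda$ |
|---|---|
| $m\ge n^{1+c}$ and $s\ge n^c$, for fixed $c>0$ | $\Theta(1)$ |
| $m\ge n\log n$ and $s$ polylogarithmic in $n$ | $\Theta(\log n/\log\log n)$ |
| $m=O(n)$, even with unlimited memory | $\Theta(\log n)$ |

The basic protocol (Theorem 2) is deterministic, and its guarantee also holds when users react to its predictions. For $m\ge n^{1+c}$ it matches the centralized optimum up to a constant, with $O(n)$ numbers per device and $O(n)$ arithmetic operations per visit.

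A randomized version (Theorem 3) reduces the memory, on sequences fixed in advance. It also yields a rule for recommending an item from a shelf, when ratings are independent and their means have max-norm at most one (Corollary 1).

The matching lower bound (Theorem 4) combines two obstructions, one caused by the number of users per item and the other by tag memory. Finally, Theorem 5 shows that some restriction like the max-norm is needed. There are models with short user and item types that a server learns quickly and passive tags do not.

### Related work

Hazan, Kale and Shalev-Shwartz [12] gave an efficient centralized algorithm for online matrix prediction. For our comparison class its regret is $O(\sqrt{(m+n)T\log(m+n)})$. Christiano [8] removed the logarithm for cuts and other models with a constant number of labels, and Awasthi et al. [4] improved the dependence on the number of labels. These algorithms maintain a global semidefinite matrix. Stochastic gradient descent on a factorization touches only one user and one item per step, but its analysis in [14] assumes random entries and a warm start.

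Decentralized online learning has been studied on a fixed communication graph [7, 13], with bounds that depend on the graph. Gatmiry and Schneider [11] study prediction with experts when each round sees a prescribed set of other rounds. Here the visits are the only communication, and the bounds hold uniformly over their order. We know of no earlier tight regret bounds for collaborative filtering in this model, even with unlimited memory.

We borrow several tools: random sign sketches [2], independent sketches for successive adaptive stages [1, 6], and the removal of constraints by extending the loss [9]. The memory lower bound uses the entropy argument for random access codes [3]. Theorem 5 uses the private information retrieval scheme of Dvir and Gopi [10], viewed as a family of matchings as in [15].

## 2 Models, terminology and notation

There are $m$ users, each with a reader, and $n$ items, each with a tag, where $m\ge n\ge2$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the $i$-th coordinate vector, and $\log$ for the logarithm to base 2.

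**i) Visits.** At time $t=1,\dots,T$, user $u_t$ visits item $i_t$, in three steps.

1. Her reader reads the tag and outputs a *score* $\hat y_t\in[-1,1]$.
2. The reader learns a convex 1-Lipschitz loss $\ell_t:[-1,1]\to\mathbb R$, such as the distance to her rating.
3. The reader rewrites its own memory and the tag.

There is no other communication. A tag holds at most $s$ bits, where $s=\infty$ is allowed.

**ii) Regret.** Let $\mathcal M$ be the set of matrices of max-norm at most one. These are the matrices $W_{ui}=\langle x_u,x_i\rangle$, where users and items have vectors of norm at most one in a space of any dimension. The regret is

$$R=\sum_{t=1}^T\ell_t(\hat y_t)-\min_{W\in\mathcal M}\sum_{t=1}^T\ell_t(W_{u_ti_t}).$$

Let $R^*(m,n,T,s)$ be the infimum, over randomized protocols, of the largest expected regret on a sequence $(u_t,i_t,\ell_t)_{t\le T}$ fixed in advance. Readers may have unlimited memory, share a random string, and know $t,u_t,i_t$. The lower bounds allow all of this. The protocol that attains them needs none of it.

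**Remarks.** Let $[z]$ be the point of $[-1,1]$ nearest to $z$. The function

$$\bar\ell(z)=\ell([z])+|z-[z]|$$

is a convex 1-Lipschitz extension of $\ell$ to $\mathbb R$. By running a protocol on the losses $\bar\ell(\gamma z)/\gamma$ and outputting $[\gamma\hat y]$, we compete with matrices in $[-1,1]^{m\times n}$ of max-norm at most $\gamma$, at $\gamma$ times the regret. Such matrices of rank $k$ have max-norm at most $\sqrt k$ [16]. This covers the profiles of [5] with $k$ clusters, and the clusters need not be known.

Unlike [5], we let the reader consult an item's tag before scoring it. For arbitrary orders this is necessary. Suppose that every user walks once through items $1,\dots,n$, and that all users give item $i$ the same independent random sign. Nothing that a user reads before reaching $i$ depends on that sign, although the rating matrix has rank one.

## 3 Recommendation algorithms

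The protocol has an integer parameter $\rho\ge2$ and a step size $0<\eta\le1/8$. Put

$$H=\lceil\log_\rho n\rceil,\qquad\alpha=4\eta^2.$$

**User histories and item summaries.** A reader stores vectors $p_0,\dots,p_{H-1}\in\mathbb R^n$. The tag of item $i$ stores vectors $q_1,\dots,q_{H-1},w\in\mathbb R^n$. All are initially zero. We use the conventions $q_0=e_i$ and $p_H=q_H=0$, and we write

$$\Delta p_j=p_j-p_{j+1},\qquad\Delta q_j=q_j-q_{j+1}\qquad(0\le j<H).$$

**Scoring and updating.** A visit proceeds as follows.

1. Output the score $[z]$, where
$$z=\sum_{j=0}^{H-1}\rho^j\langle p_j,\Delta q_j\rangle+\sum_{j=1}^{H-1}\rho^j\langle q_j,\Delta p_{j-1}\rangle+\rho^H\langle w,\Delta p_{H-1}\rangle.\tag{1}$$
2. If $|z|\le1$, let $-g\in[-1,1]$ be a subgradient of the loss at $z$, chosen by a fixed rule. Otherwise let $g=-\operatorname{sign}z$.
3. Update all stored vectors simultaneously:
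$$\begin{aligned}
p_j&\leftarrow p_j+\eta g\,\Delta q_j-\alpha\,\Delta p_j&&(0\le j<H),\\
q_j&\leftarrow q_j+\rho^{-1}(\eta g\,\Delta p_{j-1}-\alpha\,\Delta q_j)&&(1\le j<H),\\
w&\leftarrow w+\rho^{-1}(\eta g\,\Delta p_{H-1}-\alpha w).
\end{aligned}\tag{2}$$

We call the terms containing $g$ *deposits* and those containing $\alpha$ *evaporation*. Since $-g$ is a subgradient of $\bar\ell$ at $z$,

$$\ell([z])-\ell(y)\le g(y-z)\qquad\text{for all }y\in[-1,1].\tag{3}$$

For $H=1$, the reader holds a discounted, signed history, and the tag accumulates the histories of its visitors. This resembles the co-visit counters of [5]. The further levels allow the protocol to work with fewer users per item, and later with smaller tags.

**Recommending from a shelf.** Suppose that a user scans several tags and wants one recommendation. With probability $\pi$, the reader recommends a uniformly random item of the shelf and processes a visit to it with loss $(y-r)^2/4$, where $r\in[-1,1]$ is her rating. Otherwise it recommends an item of highest score and changes no memory. This is the usual greedy rule with random exploration.

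## 4 Prediction

The main result is the following.

**Theorem 1** *There is an absolute constant $C$ such that, for all $m\ge n\ge2$, $T\ge1$ and $s\ge(\lceil T/m\rceil\log2n)^C$,*

$$R^*(m,n,T,s)=\Theta\left(\min\{T,\sqrt{\Lambda mT}\}\right),\qquad\Lambda=1+\frac{\log n}{\log\min\{2m/n,s\}}.$$

*The implied constants are absolute.*

We prove the upper bound in this section and the lower bound in Section 5.

### 4.1 Analysis

**Theorem 2** *On every sequence of visits, even one chosen adaptively, the protocol of Section 3 satisfies*

$$R\le\frac{H(m+\rho n)}{2\eta}+10\eta T.$$

*It stores $Hn$ real numbers per device. A visit takes $O(Hn)$ arithmetic operations and at most one subgradient evaluation.*

For example, if $m\ge n^{1+c}$, take $\rho=\lfloor2m/n\rfloor$. Then $H\le\lceil1/c\rceil$, and for fixed $c$ a suitable $\eta$ gives regret $O(\sqrt{mT})$.

*Proof of Theorem 2.* Fix $W\in\mathcal M$ with vectors $x_u,x_i$, and let $X$ be the matrix whose columns are the item vectors. Define

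$$c_j(x,a)=|x-Xa|^2+\rho^j|a|^2.$$

This is the ridge regression cost of expressing $x$ as a combination of item vectors. Assign to user $u$ and item $i$ the potentials

$$\Phi_u=\sum_{j=0}^{H-1}c_j(x_u,p_j),\qquad
\Phi_i=\rho\sum_{j=1}^{H-1}c_j(x_i,q_j)+\rho^{H+1}|w-w^*|^2,$$

where $w^*=\rho^{-H}X^{\mathsf T}x_i$. Note that

$$\rho^H|w^*|^2\le n\rho^{-H}\le1.\tag{4}$$

The potentials are nonnegative. Initially $\Phi_u\le H$ and $\Phi_i\le\rho H$.

For the states at the start of a visit, put

$$\mathcal E=\sum_{j=0}^{H-1}\rho^j\left(|\Delta p_j|^2+|\Delta q_j|^2\right)+\rho^H|w|^2.$$

**Lemma 1** *For any states of $u$ and $i$ and any $g\in[-1,1]$, update (2) increases $\Phi_u+\Phi_i$ by at most*

$$-2\eta g(W_{ui}-z)+20\eta^2-\eta^2\mathcal E.$$

*Proof* Write $\|v\|_j^2=|Xv|^2+\rho^j|v|^2$, and set

$$A=\sum_{j=0}^{H-1}\|\Delta p_j\|_j^2,\qquad B=\sum_{j=0}^{H-1}\|\Delta q_j\|_j^2,\qquad B'=\rho^H|w|^2.$$

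Then $A+B+B'\ge\mathcal E$. Define the linear forms

$$\begin{aligned}
U_j(v)&=\langle x_u-Xp_j,Xv\rangle-\rho^j\langle p_j,v\rangle&&(0\le j<H),\\
V_j(v)&=\langle x_i-Xq_j,Xv\rangle-\rho^j\langle q_j,v\rangle&&(1\le j<H),\\
V_H(v)&=\langle x_i,Xv\rangle-\rho^H\langle w,v\rangle=\rho^H\langle w^*-w,v\rangle.
\end{aligned}$$

Expanding squares gives

$$c_j(x_u,p_j+v)=c_j(x_u,p_j)-2U_j(v)+\|v\|_j^2,\tag{5}$$

and likewise for $x_i,q_j,V_j$ when $1\le j<H$. The change in potential is therefore exactly $-2\eta gI_1+2\alpha I_2+I_3$, where

$$\begin{aligned}
I_1&=\sum_{j=0}^{H-1}\big(U_j(\Delta q_j)+V_{j+1}(\Delta p_j)\big),\\
I_2&=\sum_{j=0}^{H-1}U_j(\Delta p_j)+\sum_{j=1}^{H-1}V_j(\Delta q_j)+V_H(w),\\
I_3&=\sum_{j=0}^{H-1}\|\eta g\Delta q_j-\alpha\Delta p_j\|_j^2+\frac1\rho\sum_{j=1}^{H-1}\|\eta g\Delta p_{j-1}-\alpha\Delta q_j\|_j^2+\rho^{H-1}|\eta g\Delta p_{H-1}-\alpha w|^2.
\end{aligned}$$

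*Deposits.* Put $f_j=x_u-Xp_j$ and $h_j=x_i-Xq_j$ for $0\le j\le H$. Then $h_0=0$, $f_H=x_u$ and $h_H=x_i$. Hence

$$I_1+z=\sum_{j=0}^{H-1}\big(\langle f_j,h_{j+1}-h_j\rangle+\langle h_{j+1},f_{j+1}-f_j\rangle\big)=\langle f_H,h_H\rangle-\langle f_0,h_0\rangle=W_{ui}.$$

*Evaporation.* Apply (5) with $v=-\Delta p_j$ and use $c_j\le c_{j+1}$. This gives

$$2U_j(\Delta p_j)\le c_{j+1}(x_u,p_{j+1})-c_j(x_u,p_j)-\|\Delta p_j\|_j^2.$$

Since $c_H(x_u,0)\le1$, summation yields $2\sum_jU_j(\Delta p_j)\le1-A$.

The same argument for the tag gives

$$2\sum_{j=1}^{H-1}V_j(\Delta q_j)\le1-c_1(x_i,q_1)-\sum_{j=1}^{H-1}\|\Delta q_j\|_j^2\le3-B.$$

The last inequality holds because $\rho\ge2$ implies

$$\|\Delta q_0\|_0^2=|x_i-Xq_1|^2+|e_i-q_1|^2\le c_1(x_i,q_1)+2.$$

Finally, (4) gives $2V_H(w)\le\rho^H(|w^*|^2-|w|^2)\le1-B'$. Altogether,

$$2I_2\le5-(A+B+B').$$

*Quadratic terms.* From $\|a+b\|_j^2\le2\|a\|_j^2+2\|b\|_j^2$ and $\|v\|_j^2\le\rho\|v\|_{j-1}^2$ we obtain

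$$I_3\le2(\eta^2+\alpha^2)(A+B+B').$$

The lemma follows, since $5\alpha=20\eta^2$ and $\alpha-2\eta^2-2\alpha^2\ge\eta^2$. ∎

A visit changes no other device's potential. Summing Lemma 1 over all visits gives

$$2\eta\sum_tg_t(W_{u_ti_t}-z_t)\le H(m+\rho n)+20\eta^2T.$$

Together with (3), this proves Theorem 2. ∎

### 4.2 Computational aspects and memory requirements

The score uses only inner products and the updates are linear, which suggests storing random projections. However, $g$ depends on the score, so the vectors would come to depend on the projection used to measure them. Chains of such dependencies can have length $T$. We bound their length by keeping several short-lived copies of each state.

Assume that $1/\eta$ is an integer, and put

$$D=\rho H/\eta^2,\qquad d=32D.$$

Let $S_1,\dots,S_D$ be independent $d\times n$ matrices of independent uniform signs. Tag $i$ permanently holds their $i$-th columns, which are generated when it is installed. A vector $a\in\mathbb R^n$ is represented by its *sketch* $(S_1a,\dots,S_Da)$.

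Each device has $D$ *slots*. Each slot holds the sketches of one state of the basic protocol, initially zero. A visit in the *sketched protocol* proceeds as follows.

1. For each $k$, pair slot $k$ of the reader with slot $k$ of the tag. Compute $\tilde z_k$ from (1), replacing each $\langle a,b\rangle$ by $\langle S_ka,S_kb\rangle/d$. Output $\frac1D\sum_k[\tilde z_k]$.
2. For each $k$, choose $g$ from $\tilde z_k$ as before and round it toward zero to a multiple of $\eta$. Apply (2) to the entire sketches in this pair of slots.
3. On the tag, move the contents of each slot $k$ to slot $k+1$. On the reader, move them to slot $k+\rho$. Discard contents that pass slot $D$, and fill vacated slots with zeros.

**Theorem 3** *On every sequence fixed in advance, the sketched protocol satisfies*

$$\mathbf E[R]\le\frac{H(m+\rho n)}{2\eta}+13\eta T.$$

*It stores $O(HD^4\log D)$ bits per device. A visit takes time polynomial in $D$ and at most $D$ subgradient evaluations.*

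*Proof* Call the contents of a slot, followed as they move, a *copy*. There are $mD+\rho T$ user copies and $nD+T$ item copies. Each visit consists of $D$ *meetings* between copies.

By linearity, each copy holds the exact sketches of vectors in $\mathbb R^n$ that evolve by (2), with the values of $g$ actually used. Fix a best matrix $W$ for the sequence. Give each copy the potential of Section 4.1, using the vector $x_u$ or $x_i$ of its device. Lemma 1 applies to every meeting.

*Independence.* The unsketched vectors entering a meeting in slot $k$ are functions of $S_1,\dots,S_{k-1}$. Indeed, each participating copy is either new or last met in a slot $k'<k$. The output of that meeting depends only on its input, on $S_{k'}$, and on a fixed loss function. The claim follows by induction on $k$.

*Accuracy.* Consider a meeting in slot $k$ and condition on $S_1,\dots,S_{k-1}$. For fixed $a,b$ and a uniform sign vector $\sigma$, the product $\langle\sigma,a\rangle\langle\sigma,b\rangle$ has mean $\langle a,b\rangle$ and variance at most $2|a|^2|b|^2$. Thus $\mathbf E|\tilde z_k-z|\le\sqrt{2/d}\,Q$, where

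$$Q=\sum_{j=0}^{H-1}\rho^j|p_j||\Delta q_j|+\sum_{j=1}^{H-1}\rho^j|q_j||\Delta p_{j-1}|+\rho^H|w||\Delta p_{H-1}|.$$

Since $p_j=\sum_{l\ge j}\Delta p_l$, the Cauchy–Schwarz inequality gives

$$\rho^j|p_j|^2\le\mathcal E\sum_{l\ge j}\rho^{j-l}\le2\mathcal E.$$

The same bound holds for $\rho^j|q_j|^2$ and $\rho^H|w|^2$. Consequently

$$Q\le\sqrt{2\rho\mathcal E}\sum_{j=0}^{H-1}\rho^{j/2}\big(|\Delta p_j|+|\Delta q_j|\big)\le2\sqrt{\rho H}\,\mathcal E.$$

By the choice of $d$, we have $2\eta\,\mathbf E|\tilde z_k-z|\le\eta^2\mathcal E$. As $|g|\le1$, the last term of Lemma 1 absorbs this error. The expected increase in potential at the meeting is therefore at most

$$-2\eta\,\mathbf E[g(W_{ui}-\tilde z_k)]+20\eta^2.$$

*Regret.* Rounding changes $g$ only when $|\tilde z_k|\le1$, so it adds at most $2\eta$ to the right side of (3). Sum over all $DT$ meetings, divide by $D$, and use convexity of the losses:

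$$\mathbf E[R]\le\frac{H(mD+\rho T)+\rho H(nD+T)}{2\eta D}+12\eta T=\frac{H(m+\rho n)}{2\eta}+13\eta T.$$

*Memory.* The coefficients in (2) are integer multiples of $\eta^2/\rho$, and in each line their absolute values sum to at most 2. By induction, every number entering slot $k$ is an integer multiple of $(\eta^2/\rho)^{k-1}$ of magnitude at most $2^{k-1}$. It can be stored exactly in $O(D\log D)$ bits. A device stores $O(HD^2d)$ such numbers, which gives the bounds on space and time. ∎

*Proof of the upper bound in Theorem 1.* The regret never exceeds $2T$, so assume $T>\Lambda m$. Put $\mu=\min\{2m/n,s\}$ and choose

$$\rho=\max\{2,\lfloor\mu^{1/12}\rfloor\},\qquad1/\eta=8\left\lceil\sqrt{T/(\Lambda m)}\right\rceil.$$

Then $\mu^{1/24}\le\rho\le\mu$, so $H\le24\Lambda$ and $\rho n\le2m$. Theorem 3 gives expected regret $O(\sqrt{\Lambda mT})$.

Let $Y=\lceil T/m\rceil\log2n\ge2$. Since $H\le\log2n$, we have $D=O(s^{1/12}Y)$. The memory used is $O(D^6)=O(\sqrt s\,Y^6)$ bits. This is at most $s$ when $s\ge Y^C$ and $C$ is large enough. ∎

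### 4.3 Quality of recommendation

**Corollary 1** *Fix a sequence of $T$ pairs consisting of a user and a shelf of at most $a$ items. Suppose that ratings are independent, lie in $[-1,1]$, and have means given by some $W\in\mathcal M$. Let $0<\epsilon\le1$ and $T\ge C'a^2\epsilon^{-5}H(m+\rho n)$, for a sufficiently large absolute constant $C'$.*

*Use the shelf rule with the sketched protocol, $\pi=\epsilon/4$ and $1/\eta=\lceil1000a/\epsilon^2\rceil$. Then the expected total rating is within $\epsilon T$ of that obtained by always choosing the item of largest mean on the shelf.*

*Proof* The sequence of exploratory visits is independent of the sketch matrices and has expected length $\pi T$. By Theorem 3, its expected excess loss over $W$ is at most

$$\frac{H(m+\rho n)}{2\eta}+13\eta\pi T\le14\eta\pi T.$$

Let $\delta_t$ be the largest absolute difference between score and mean on shelf $t$. Step $t$ contributes at least $\pi\mathbf E[\delta_t^2]/(4a)$ to the expected excess loss, so $\sum_t\mathbf E[\delta_t^2]\le56a\eta T$.

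Exploration loses at most 2 in mean rating, and a greedy choice loses at most $2\delta_t$. The total expected shortfall is at most $2\pi T+2T\sqrt{56a\eta}\le\epsilon T$. ∎

## 5 Convergence: lower bounds

### 5.1 The max-norm class

**Theorem 4** *For all $m\ge n\ge2$, $T\ge1$ and $s\ge2$,*

$$R^*(m,n,T,s)\ge\tfrac1{73}\min\{T,\sqrt{\Lambda mT}\}.$$

*The bound holds already for ratings $\pm1$, absolute loss, and comparison with sign matrices of rank one.*

*Proof of Theorem 4.* A *schedule* is a list of $J$ user-item pairs, possibly random. We turn it into a random sequence of visits.

Give every device $v$ an independent uniform sign $x_v$. Put $L=\lceil T/J\rceil$ and $\beta=1/(4\sqrt L)$. Replace each pair $(u,i)$ by a *block* of $L$ consecutive visits, and stop after $T$ visits. Each rating in the block is $r=x_ux_i\xi$, where the noise signs $\xi$ are independent with mean $\beta$. The loss is $|y-r|=1-yr$.

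For a given block, write $\omega=x_ux_i$. Let $Z$ consist of everything available at its start: the pair, the time, both memories, and all random bits of the protocol.

**Lemma 2** *If $\mathbf E\big|\mathbf E[\omega\mid Z]\big|\le1/2$ for every block, the expected regret is at least $\frac1{23}\min\{T,\sqrt{JT}\}$.*

*Proof* A score $\hat y$ is a function of $Z$ and the $l<L$ earlier ratings of its block. Given $\omega=\pm1$, these ratings are independent of $Z$ and have a product law $P_\pm$. The Hellinger affinity of $P_+$ and $P_-$ is $(1-\beta^2)^{l/2}$. Their total variation distance is therefore at most

$$\sqrt{1-(1-\beta^2)^l}\le\beta\sqrt L=1/4.$$

Let $f_\pm(Z)$ be the mean score under $P_\pm$. Then

$$\mathbf E[\hat y\omega]=\mathbf E\left[\omega\,\frac{f_++f_-}2\right]+\mathbf E\left[\frac{f_+-f_-}2\right]\le\frac12+\frac14.$$

The expected excess loss over the score $\omega$ is $\beta(1-\mathbf E[\hat y\omega])\ge\beta/4$. Sum over the visits and use $L\le2\max\{1,T/J\}$. ∎

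**Lemma 3** *There is a schedule satisfying the hypothesis of Lemma 2 for every protocol, with*

$$J\ge\frac m8\left(1+\frac{\log n}{\log(2m/n)}\right).$$

*Proof* Let $b=\lfloor m/n\rfloor+1\le2m/n$ and $k=1+\lfloor\log_bn\rfloor$. In the grid $\mathbb Z_b^k$, regard points with coordinate sum zero as items and all other points as users. Every axis-parallel line contains exactly one item. In phase $l=1,\dots,k$, the users take turns visiting the item on their line in direction $l$.

Use $\lfloor n/b^{k-1}\rfloor$ disjoint grids. They contain between $n/2$ and $n$ items, and between $m/4$ and $m$ users. Thus $J\ge km/4$, which gives the stated bound.

Consider the block $(u,i)$ in phase $l$. Let $G$ be the set of points of its grid that agree with $u$ in coordinates $l,\dots,k$. The two memories depend only on the random bits, on earlier phases, and on earlier blocks of phase $l$ on the same line. Each of those blocks has both endpoints in $G$ or both outside it.

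Flipping all signs in $G$ therefore leaves $Z$ unchanged. It reverses $\omega$, because $u\in G$ and $i\notin G$. The flip preserves the distribution of the signs, so $\mathbf E[\omega\mid Z]=0$. ∎

**Lemma 4** *For finite $s\ge2$, there is a random schedule satisfying the hypothesis of Lemma 2 for every protocol with $s$-bit tags, with*

$$J\ge\frac m{10}\left(1+\frac{\log n}{\log s}\right).$$

*Proof* Let $b=8s$ and $k=1+\lfloor\log_{b+1}n\rfloor$. Arrange items in a complete $b$-ary tree with $k$ levels. It has at most $(b+1)^{k-1}\le n$ nodes. Users arrive one at a time. Each chooses an independent uniform leaf and walks to the root, with one block at each node. Thus $J=km$, and the stated bound follows from $b+1\le s^5$.

At a user's first block her sign is fresh, so $\mathbf E[\omega\mid Z]=0$.

Now consider user $u$ at an internal node $i$ with children $c_1,\dots,c_b$, and put $y_a=x_{c_a}x_i$. Let $G_a$ consist of the subtree of $c_a$ and the earlier users who started in it. Let $\mathcal G$ record

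- the random bits of the protocol;
- the leaves and noise signs of all earlier users;
- the products $x_{c_a}x_v$, for all $a$ and all $v\in G_a$.

Given $\mathcal G$, the signs $y_1,\dots,y_b$ are independent and uniform. Since users only move upward, $\mathcal G$ determines the contents of every tag strictly below $i$ at the time $u$ enters.

Let $M$ be the contents of tag $i$ when $u$ reaches it. Measure mutual information in nats. Pinsker's inequality and the conditional independence of the $y_a$ give

$$\frac12\sum_{a=1}^b\mathbf E\left[\mathbf E[y_a\mid\mathcal G,M]^2\right]\le\sum_{a=1}^bI(y_a;M\mid\mathcal G)\le I(y_1,\dots,y_b;M\mid\mathcal G)\le s\ln2.$$

Let $c_\iota$ be the child through which $u$ arrives. Let $\mathcal U$ record her leaf, her noise signs so far, and $x_ux_{c_\iota}$. Then $\mathcal U$ is independent of $(\mathcal G,M,y_1,\dots,y_b)$, and $\iota$ is uniform. Moreover, $Z$ is a function of $(\mathcal G,M,\mathcal U)$, and $\omega=(x_ux_{c_\iota})y_\iota$. Hence

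$$\mathbf E\big|\mathbf E[\omega\mid Z]\big|\le\frac1b\sum_{a=1}^b\mathbf E\big|\mathbf E[y_a\mid\mathcal G,M]\big|\le\sqrt{\frac{2s\ln2}b}<\frac12.\qquad∎$$

One of the two schedules has $J\ge\Lambda m/10$. Lemma 2 bounds the regret on average over the resulting random sequence, so for each protocol some fixed sequence attains the bound. This proves Theorem 4 and completes the proof of Theorem 1. ∎

**Comparison with a server.** For completeness, we recall why the centralized minimax regret is $\Theta(\min\{T,\sqrt{mT}\})$. By Grothendieck's inequality, $\mathcal M$ lies in twice the convex hull of the rank-one sign matrices [17]. Exponential weights over these at most $2^{m+n}$ matrices, applied to the linearized losses $\bar\ell_t$, has regret $O(\sqrt{(m+n)T})$. For the lower bound, give each user a single block and apply Lemma 2 with $Z$ containing the entire history.

### 5.2 General type models

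A *$b$-bit type model* is a function $F:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$, known to the protocol. Each device $v$ has an unknown type $\tau_v$, and user $u$ gives item $i$ the rating $F(\tau_u,\tau_i)$. A server that follows the majority of the consistent type assignments makes at most $b(m+n)$ mistakes. One might expect passive tags to lose only a logarithmic factor here too.

**Theorem 5** *For every constant $A$ there are arbitrarily large $n$, with $m=n$, and an $O(\log n)$-bit type model with the following property. For every protocol, even with unlimited memory, there is a sequence of $T\ge n(\log n)^A$ visits to distinct pairs, rated exactly according to the model, on which its expected absolute loss is at least $T$. A server makes $O(n\log n)$ mistakes on every such sequence.*

Loss $T$ is what the constant score 0 achieves.

*Proof* We use the two-server scheme of Dvir and Gopi [10] in the following form. For all large $K$, there are a dimension

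$$\nu\le\exp\left(O\big(\sqrt{\log K\log\log K}\big)\right),$$

distinct vectors $v_1,\dots,v_K\in\mathbb Z_6^\nu$, and answers $\mathsf{ans}(\theta,z)$ of $O(\nu)$ bits, for $\theta\in\{\pm1\}^K$ and $z\in\mathbb Z_6^\nu$. For all $\theta,k,z$, a fixed decoder recovers $\theta_k$ from

$$k,\quad z,\quad\mathsf{ans}(\theta,z),\quad\mathsf{ans}(\theta,z+v_k).$$

Index both users and items by $\mathbb Z_6^\nu$, so that $n=6^\nu\ge K$. Since $\nu=K^{o(1)}$, we have $K\ge(\log n)^A$ for large $K$.

Give a device with index $z$ the type $(z,\mathsf{ans}(\theta,z))$, which has $O(\log n)$ bits. Let $F$ apply the decoder when the item's index minus the user's index is some $v_k$, and let it equal 1 otherwise.

Choose $\theta$ uniformly. In phase $k=1,\dots,K$, every user $z$ visits item $z+v_k$ and gives it the rating $\theta_k$. Each device takes part in exactly one visit per phase. Every score in phase $k$ is therefore independent of $\theta_k$ and has expected loss 1. Some fixed $\theta$ gives total expected loss at least $T=Kn$. ∎

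## 6 Discussion

The experiments of [5] suggested that passive tags can compete with a server. For rating prediction against max-norm matrices, Theorem 1 says when this holds in the worst case. The relevant resource is the smaller of the number of users per item and the number of bits per tag. The overhead in visits is, up to constants, one plus the logarithm of the catalogue size to that base.

Several questions remain. We have not determined the regret for tags smaller than Theorem 1 allows, or for small tags when visits adapt to the protocol's random choices. The memory exponent in Theorem 3 is too large for direct use, although the basic protocol has no such overhead. We have not tested either protocol on data, and we make no claim of privacy. For general type models, the proof of Theorem 5 shows that upper bounds would limit the efficiency of two-server retrieval schemes of the form used there.
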